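# A local criterion for the positive definiteness of geodesic exponential kernels on metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feragen and Hauberg (COLT 2016) asked which conditions on a metric space make the kernel $\exp(-\lambda d^q)$ positive definite with high probability on $N$ random points. The classical criterion concerns all samples and all bandwidths at once, and it fails on many spaces of interest. Diagonal dominance applies everywhere, but it requires $\lambda$ to be a power of $N$. We show that the answer is decided by the small subsets of the space. If $d^p$ is of negative type on every set of diameter at most $r$, then for each $q<p$ it suffices that $\lambda r^q$ be of order $(\log N)^{1+2q/p}$. This requires no smoothness, compactness or bound on the dimension. An approximate form of the condition is also necessary. Hence, under polynomial bounds on the mass of balls, every metric space has a critical exponent $q_*$: subpolynomial values of $\lambda$ succeed for $q<q_*$ and fail for $q>q_*$. Both directions rest on scale mixture representations. We find $q_*=2$ for closed Riemannian manifolds, $q_*=1+\frac2\pi\arcsin\frac1{k-1}$ for metric graphs of maximum degree $k\ge3$, and $q_*=0$ for spaces of phylogenetic trees and of unlabelled graphs.

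## 1 Introduction

Let $(X,d)$ be a metric space. Given an *exponent* $q\in(0,2]$ and a *bandwidth parameter* $\lambda>0$, the *geodesic exponential kernel matrix* of points $x_1,\dots,x_N\in X$ is

$$K_\lambda=\big(e^{-\lambda d(x_i,x_j)^q}\big)_{1\le i,j\le N}.$$

The name refers to the case where $d$ is the length of a shortest path, which we do not assume. The *range* of the kernel is $\lambda^{-1/q}$. We write $A\succeq B$ if $A-B$ is positive semidefinite. A symmetric matrix is *positive definite* if all its eigenvalues are positive, and $K_\lambda$ is *indefinite* if it has a negative eigenvalue.

A subset of $X$ has *$p$-negative type* if

$$\sum_{i,j}a_ia_j\,d(y_i,y_j)^p\le0\qquad\text{whenever }\sum_ia_i=0,\tag{1}$$

for all finite families $(y_i)$ of its points. By Schoenberg's theorems [18], this holds if and only if $e^{-\lambda d^p}$ is positive semidefinite on the set for every $\lambda>0$. It is also equivalent to the existence, for each finite family, of Euclidean vectors $z_i$ with $\|z_i-z_j\|^2=d(y_i,y_j)^p$. The property passes from $p$ to all smaller exponents.

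Condition (1) is restrictive. Feragen, Lauze and Hauberg [10] showed that for $p=2$ it forces a geodesic space to be flat, and that for $p=1$ it fails on several standard data spaces. Anderes, Møller and Rasmussen [1] found similar obstructions on networks. Fixing one bandwidth often does not help. No $\lambda$ gives a valid kernel on a sphere when $q>1$ [12]. For $q=2$ the same is true on compact symmetric spaces [4, 5] and on closed manifolds that are not simply connected [15].

On actual datasets, however, Feragen and Hauberg [9] observed large intervals of useful bandwidths for which $K_\lambda$ is positive definite. They posed the following problem.

> Find conditions on the geometry of the metric space, the distribution of the data, the exponent, the bandwidth and the sample size under which $K_\lambda$ is positive definite with high probability.

One condition is immediate. If the points are at mutual distances at least $\delta$, then $K_\lambda$ is diagonally dominant for $\lambda\ge\delta^{-q}\log N$. For a bounded density in dimension $n$, the separation $\delta$ is of order $N^{-2/n}$. The range is then smaller than the distance between neighbouring points, and the kernel is of no use for prediction.

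The closest positive results that we know are deterministic and concern smooth spaces. Gimperlein, Goffeng and Louca [11] treat $e^{-\lambda d}$ on a compact manifold as a pseudodifferential operator. They obtain positivity for large $\lambda$ under a regularity assumption on the distance away from the diagonal. Z. Li [16] proves that geodesic Matérn kernels on $2\times2$ positive definite matrices are valid at short ranges. Neither result gives a probability bound or applies to singular spaces.

In this paper we answer the question for general metric spaces, for all exponents except one critical value per space. Our contributions are as follows.

- We prove that positive definiteness is a local property, up to a very small error. If all subsets of diameter at most $R$ of an $N$-point metric space $(S,\rho)$ are Euclidean, then $(e^{-t\rho^2})\succeq-4N^2e^{-L}I$ as soon as $tR^2\ge144L^3$ and $L\ge1$ (Lemma 2).
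- Through a stable scale mixture, we deduce that local $p$-negative type makes $K_\lambda$ positive definite for every $q<p$, from a polylogarithmic value of $\lambda$ onwards (Theorem 1). The constants depend only on $p$ and $q$. Corollary 1 gives the resulting probability bound.
- Through a discrete scale mixture, we prove a converse (Proposition 1). The two directions identify a critical exponent $q_*$ that separates subpolynomial from polynomial bandwidths (Theorem 2).
- We compute $q_*$ for manifolds, networks, tree spaces and two families of orbit spaces (Table 1). On a network with junctions of degree three, for instance, the required $\lambda$ jumps from polylogarithmic to polynomial at $q=4/3$.

Section 2 establishes the sufficient condition. Section 3 proves the converse and presents the examples, and Section 4 concludes. Appendix A contains the computations of critical exponents.

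## 2 Positive definiteness from local negative type

This section shows that $K_\lambda$ is positive definite when (1) holds, exactly or nearly, on small sets. We measure the failure of (1) as follows.

**Definition 1.** For $p\in(0,2]$ and $r>0$, the *defect* of $X$ is

$$\varepsilon_p(r)=\sup\Big\{\sum_{i,j}a_ia_j\,d(y_i,y_j)^p\ :\ \operatorname{diam}\{y_i\}\le r,\ \ \sum_ia_i=0,\ \ \|a\|_1\le1\Big\},$$

where the supremum runs over finite families of points of $X$ and real weights.

Thus $\varepsilon_p(r)\ge0$, with equality exactly when every set of diameter at most $r$ has $p$-negative type. We first show that a Euclidean Gaussian kernel remains almost positive after a small exponential tilt.

**Lemma 1.** *Let $z_1,\dots,z_n$ and $\theta$ be Euclidean vectors, and let $t>0$ and $L\ge1$ satisfy $\|\theta\|^2\le t/L$. Then for every $b\in\mathbb R^n$,*

$$\sum_{i,j}b_ib_j\,e^{-t\|z_i-z_j\|^2+\langle\theta,z_i-z_j\rangle}\ \ge\ -e^{-L}\|b\|_1^2 .$$

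*Proof.* Let $g$ be a standard Gaussian vector. Completing the square gives

$$e^{-t\|u\|^2+\langle\theta,u\rangle}=e^{\|\theta\|^2/4t}\;\mathbb E\exp\Big(\mathrm i\sqrt{2t}\,\Big\langle g,u-\frac{\theta}{2t}\Big\rangle\Big).$$

Set $F=\sum_jb_je^{\mathrm i\sqrt{2t}\langle g,z_j\rangle}$, so that $|F|\le\|b\|_1$. The sum in the statement is real, so it equals

$$e^{\|\theta\|^2/4t}\;\mathbb E\Big[|F|^2\cos\frac{\langle g,\theta\rangle}{\sqrt{2t}}\Big].$$

The argument of the cosine is a centred Gaussian variable of variance at most $1/(2L)$. It exceeds $\pi/2$ in absolute value with probability at most $e^{-\pi^2L/4}$, and otherwise the cosine is nonnegative. Finally, $\frac1{4L}-\frac{\pi^2L}{4}\le-L$. ∎

Quadratic forms are usually localized with a partition of unity, as in the IMS formula [3, Section 3.1]. The resulting commutator error is only polynomially small in the range. That is too large here, because the smallest eigenvalue of $K_\lambda$ is typically polynomially small in $N$. We use a softmax partition, for which every cross term has the form treated in Lemma 1, so no commutator has to be estimated.

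**Lemma 2.** *Let $(S,\rho)$ be a metric space with $N$ points in which every subset of diameter at most $R$ embeds isometrically in a Euclidean space. If $L\ge1$ and $tR^2\ge144L^3$, then*

$$\big(e^{-t\rho(x,y)^2}\big)_{x,y\in S}\ \succeq\ -4N^2e^{-L}I .$$

*Proof.* Put $\ell=R/4$ and $s=L/\ell^2$. For $v,x\in S$ define

$$\pi_v(x)=\frac{e^{-s\rho(x,v)^2}}{\sum_{w\in S}e^{-s\rho(x,w)^2}} .$$

Then $\sum_v\pi_v(x)=1$. The denominator is at least $1$, so $\pi_v(x)\le e^{-L}$ whenever $\rho(x,v)>\ell$. For $a\in\mathbb R^S$,

$$\sum_{x,y}a_xa_ye^{-t\rho(x,y)^2}=\sum_{v,w}\sum_{x,y}a_xa_y\,\pi_v(x)\pi_w(y)\,e^{-t\rho(x,y)^2}.\tag{2}$$

Let $B_{vw}$ be the set of points within distance $2\ell$ of both $v$ and $w$. We retain the terms of (2) for which $\rho(v,w)\le3\ell$ and $x,y\in B_{vw}$, and discard the others.

By the triangle inequality, in each discarded term one of $\rho(x,y)$, $\rho(x,v)$, $\rho(y,w)$ exceeds $\ell$. Since $t\ell^2\ge L$, the absolute values of the discarded terms sum to at most

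$$\big(e^{-t\ell^2}+2Ne^{-L}\big)\|a\|_1^2\le(2N+1)e^{-L}\|a\|_1^2 .\tag{3}$$

Now fix $v,w$ with $\rho(v,w)\le3\ell$. The set $B_{vw}\cup\{v,w\}$ has diameter at most $4\ell=R$, so it has a Euclidean embedding $x\mapsto z_x$. Set $\theta=s(z_v-z_w)$. For $x\in B_{vw}$,

$$\frac{\pi_v(x)}{\pi_w(x)}=e^{s\|z_x-z_w\|^2-s\|z_x-z_v\|^2}=e^{s\|z_w\|^2-s\|z_v\|^2}\,e^{2\langle\theta,z_x\rangle}.$$

With $b^{vw}_x=a_x\sqrt{\pi_v(x)\pi_w(x)}$, it follows that for $x,y\in B_{vw}$,

$$a_xa_y\,\pi_v(x)\pi_w(y)=b^{vw}_x\,b^{vw}_y\,e^{\langle\theta,z_x-z_y\rangle}.$$

Moreover $\|\theta\|^2\le9s^2\ell^2=144L^2/R^2\le t/L$. By Lemma 1, the retained terms belonging to $(v,w)$ sum to at least $-e^{-L}\|b^{vw}\|_1^2$. The Cauchy–Schwarz inequality gives

$$\sum_{v,w}\|b^{vw}\|_1^2\le\sum_{x,y}|a_x||a_y|\Big(\sum_v\sqrt{\pi_v(x)\pi_v(y)}\Big)^2\le\|a\|_1^2 .$$

Together with (3), this bounds (2) from below by $-(2N+2)e^{-L}\|a\|_1^2\ge-4N^2e^{-L}\|a\|_2^2$. ∎

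To remove the remaining error we lower the exponent. For $\alpha\in(0,1)$, let $A_\alpha$ be the positive stable random variable with Laplace transform $e^{-s^\alpha}$. It satisfies $\mathbb P(A_\alpha>x)\sim x^{-\alpha}/\Gamma(1-\alpha)$ as $x\to\infty$ [8, Section XIII.6]. Taking $\alpha=q/p$ gives

$$e^{-\lambda d^q}=\mathbb E\,e^{-Td^p},\qquad T=\lambda^{1/\alpha}A_\alpha .\tag{4}$$

For $p=2$ in Euclidean space, this is the classical scale mixture whose spectral form Langrené, Warin and Gruet [14] use to simulate random Fourier features. The heavy tail of $T$ gives polynomial weight to very narrow kernels, whose matrices are close to the identity. Narcowich and Ward [17] used narrow mixture components to bound eigenvalues of Euclidean interpolation matrices. Here they also absorb the negative part of all the other components.

**Theorem 1.** *Let $0<q<p\le2$. There are constants $c,C>0$, depending only on $p$ and $q$, with the following property. Let $x_1,\dots,x_N$, with $N\ge2$, be points of a metric space at mutual distances at least $\delta>0$. Let $r\ge\delta$ and $M=Nr/\delta$. If*

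$$\varepsilon_p(r)\le c\,r^pM^{-5}\qquad\text{and}\qquad\lambda r^q\ge C(\log M)^{1+2q/p},$$

*then*

$$K_\lambda\ \succeq\ c\,\min\Big\{1,\frac{\lambda\delta^q}{(\log2N)^{q/p}}\Big\}\,I .$$

*Proof.* Rescale the metric so that $r=1$. Then $\delta\le1$ and $M=N/\delta\ge2$. Let $\alpha=q/p$ and $G_t=(e^{-td(x_i,x_j)^p})_{i,j}$. By (4), $K_\lambda=\mathbb E\,G_T$.

For some $c_\alpha\in(0,1]$ and all $t>0$,

$$\mathbb P(T\ge t)\ge c_\alpha\min\{1,\lambda t^{-\alpha}\},\qquad\mathbb P(T\le t)\le\exp\Big(-\Big(\frac{\lambda}{2t^\alpha}\Big)^{\frac1{1-\alpha}}\Big).\tag{5}$$

The first bound follows from the tail of $A_\alpha$. The second is the Chernoff bound $e^{st-\lambda s^\alpha}$ at $s=(\lambda/2t)^{1/(1-\alpha)}$.

Set

$$c=\frac{c_\alpha}8,\qquad L=\log\frac{40M^4}{c_\alpha},\qquad t_0=144L^3,\qquad t_1=\frac{\log2N}{\delta^p}.$$

Since $L=O(\log M)$, we can choose $C$ so that the hypothesis implies $\lambda\ge2t_0^\alpha L^{1-\alpha}$. In particular $\lambda\ge1$. We split the mixture into three ranges.

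*Narrow components, $t\ge t_1$.* The off-diagonal entries of $G_t$ are at most $1/(2N)$, so $G_t\succeq I/2$. Since $t_1^\alpha\le N/\delta^2\le M^2$, the weight of this range is

$$\kappa:=\mathbb P(T\ge t_1)\ \ge\ c_\alpha\min\{1,\lambda t_1^{-\alpha}\}\ \ge\ c_\alpha M^{-2}.\tag{6}$$

*Wide components, $t<\min\{t_0,t_1\}$.* We always have $G_t\succeq-NI$. By (5), the weight of this range is at most $e^{-L}$.

*Intermediate components, $t_0\le t<t_1$.* Let $\zeta=N\varepsilon_p(1)$, and define on the sample

$$\rho(x_i,x_j)^2=d(x_i,x_j)^p+\zeta\,\mathbf 1_{i\ne j}.$$

Since $d^{p/2}$ is a metric, so is $\rho$. A subset of $\rho$-diameter at most $1$ has $d$-diameter at most $1$. For zero-sum weights $a$ on such a subset,

$$\sum_{i,j}a_ia_j\rho(x_i,x_j)^2\le\varepsilon_p(1)\|a\|_1^2-\zeta\|a\|_2^2\le0 .$$

By Schoenberg's theorem the subset is Euclidean for $\rho$. Lemma 2 with $R=1$ gives $(e^{-t\rho^2})\succeq-4N^2e^{-L}I$. The entries of this matrix differ from those of $G_t$ by at most $t_1\zeta$, and $Nt_1\zeta\le M^3\varepsilon_p(1)$. Hence

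$$G_t\succeq-\big(4N^2e^{-L}+M^3\varepsilon_p(1)\big)I .$$

Adding the three ranges, the smallest eigenvalue of $K_\lambda$ is at least

$$\frac\kappa2-5M^2e^{-L}-M^3\varepsilon_p(1)\ \ge\ \frac\kappa2-\frac{c_\alpha}{4M^2}\ \ge\ \frac\kappa4 .$$

The claim follows from (6). ∎

For random points, only the separation remains to be controlled.

**Corollary 1.** *Let $0<q<p\le2$ and suppose that $\varepsilon_p(r)=0$. Let $x_1,\dots,x_N$ be independent and identically distributed. Assume that $\mathbb P(d(x_1,x_2)<u)\le B(u/r)^m$ for all $u>0$, where $B\ge1$ and $m>0$. Then for every $\lambda_0>0$,*

$$\mathbb P\big(K_\lambda\text{ is positive definite for all }\lambda\ge\lambda_0\big)\ \ge\ 1-BN^{m+2}\exp\Big(-m\Big(\frac{\lambda_0r^q}{C}\Big)^{\frac p{p+2q}}\Big).$$

*In particular, the probability tends to one when $\lambda_0r^q$ is a large enough multiple of $(\log N)^{1+2q/p}$.*

*Proof.* Define $M$ by $\lambda_0r^q=C(\log M)^{1+2q/p}$, and let $\delta=Nr/M$. If $M<N$, the bound is trivial. Otherwise $\delta\le r$, and Theorem 1 applies unless two points are closer than $\delta$. That event has probability at most $N^2B(N/M)^m$. ∎

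**Remark 1.** The constants $c$ and $C$ do not involve a dimension. On the flat torus $(\mathbb R/2\pi\mathbb Z)^n$, sets of diameter at most $\pi/2$ lift isometrically to $\mathbb R^n$, so $\varepsilon_2(\pi/2)=0$. On real projective space, sets of diameter at most $\pi/4$ lift isometrically to the sphere, which has $1$-negative type, so $\varepsilon_1(\pi/4)=0$. Theorem 1 therefore holds uniformly in the dimension, for $q<2$ and $q<1$ respectively.

**Remark 2.** One logarithm is necessary in Theorem 1. Let $1<q<2$ and $0<\delta\le1/2$. On a circle of length $2$, where $\varepsilon_2(1/2)=0$, give the points $0,\delta,1,1+\delta$ the weights $1,-1,1,-1$. The quadratic form of $K_\lambda$ equals

$$4\big(1-e^{-\lambda\delta^q}\big)-4\big(e^{-\lambda(1-\delta)^q}-e^{-\lambda}\big)\le4\lambda\big(\delta^q-\delta e^{-\lambda}\big).$$

This is negative for $\lambda<(q-1)\log(1/\delta)$.

## 3 The critical exponent

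Theorem 1 tolerates a defect that is polynomially small in $N$. It can therefore be used on shrinking sets whenever the defect decays faster than every power of the diameter. This section shows that such decay is also necessary.

**Definition 2.** The *critical exponent* of $X$ is

$$q_*=\sup\big\{p\in(0,2]\ :\ \varepsilon_p(r)=O(r^A)\text{ as }r\to0,\text{ for every }A>0\big\},$$

with $\sup\emptyset=0$.

This is a local and approximate version of the supremal negative type, also called the fractional index [7, 13]. The two can differ: a sphere has fractional index $1$ and critical exponent $2$.

If $K_\lambda$ is positive semidefinite at one bandwidth, the Schur product theorem gives the same property at its integer multiples. The converse therefore needs a mixture supported on the integers.

**Lemma 3.** *Let $\alpha\in(0,1)$ and let $J\ge2$ be an integer. There are summable weights $w_j\ge0$ and a constant $C$ such that*

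$$\Big|\sum_{j\ge1}w_j(1-e^{-jx})-x^\alpha\Big|\le Cx^J\qquad\text{for all }x\ge0.\tag{7}$$

*The same holds for $\alpha=1$ and $J=2$.*

*Proof.* For $\alpha=1$, take $w_1=1$ and all other weights zero. Let now $\alpha<1$. The expansion of the polylogarithm [6, 25.12.12] gives, for $0<x<2\pi$,

$$\sum_{j\ge1}j^{-1-\alpha}(1-e^{-jx})=|\Gamma(-\alpha)|\,x^\alpha-\sum_{k\ge1}\zeta(1+\alpha-k)\frac{(-x)^k}{k!},$$

where $\zeta$ is the Riemann zeta function. Adding a finite sum $\sum_jv_j(1-e^{-jx})$ cancels the terms with $k\le J$ provided that

$$\sum_jv_jj^k=-\zeta(1+\alpha-k),\qquad k=1,\dots,J.$$

We seek $v_j=Q(j/n)/n$ for $n<j\le2n$, and $v_j=0$ otherwise, where $Q$ is a linear combination of $y,\dots,y^J$. The equations become

$$\frac1n\sum_{n<j\le2n}Q(j/n)\,(j/n)^k=-\zeta(1+\alpha-k)\,n^{-k}.$$

As $n\to\infty$, the matrix of this system tends to the Gram matrix of $y,\dots,y^J$ in $L^2[1,2]$, which is invertible. The right-hand side is $O(1/n)$, so $v_j=O(n^{-2})$. Since $\alpha<1$, we can fix $n$ so large that $|v_j|\le j^{-1-\alpha}$ for all $j$.

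The weights $w_j=(j^{-1-\alpha}+v_j)/|\Gamma(-\alpha)|$ are then nonnegative and satisfy (7) for $x\le1$. For $x>1$, (7) holds because the sum is bounded. ∎

**Proposition 1.** *Let $0<p\le q\le2$ and let $J\ge2$ be an integer, with $J=2$ if $p=q$. Suppose that every point of $X$ is within $\delta$ of the sample, and that $K_\lambda\succeq0$ for one $\lambda>0$. Then for all $r\ge\delta$,*

$$\frac{\varepsilon_p(r)}{r^p}\le C\Big[(\lambda r^q)^{J-p/q}+\Big(\frac\delta r\Big)^{p/2}\Big],\tag{8}$$

*where $C$ depends only on $p$, $q$ and $J$.*

*Proof.* Take points $y_i$ and weights $a_i$ as in Definition 1. Choose sample points $y_i'$ with $d(y_i,y_i')\le\delta$, and put $d_{ik}=d(y_i',y_k')\le3r$. Let $w_j$ be the weights of Lemma 3 for $\alpha=p/q$. Every $K_{j\lambda}$ is positive semidefinite and $\sum_ia_i=0$, so

$$\sum_{i,k}a_ia_k\sum_jw_j\big(1-e^{-j\lambda d_{ik}^q}\big)\le0 .$$

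By (7), $\lambda^{p/q}\sum_{i,k}a_ia_kd_{ik}^p\le C(\lambda r^q)^J$. This gives the first term of (8).

For $u,v\in[0,3r]$ with $|u-v|\le2\delta$, we have

$$|u^p-v^p|\le|u-v|^{p/2}\big(u^{p/2}+v^{p/2}\big)\le12(r\delta)^{p/2}.$$

Replacing $d_{ik}$ by $d(y_i,y_k)$ therefore costs at most the second term. ∎

We can now state the characterization. "With high probability" means with probability tending to one.

**Theorem 2.** *Let $x_1,\dots,x_N$ be drawn independently from a Borel probability measure $P$ on a metric space $X$. Assume that, for positive constants $c_1,c_2,m,m'$,*

$$c_1u^{m}\le P(B(x,u))\le c_2u^{m'}\qquad\text{for all }x\in X,\ 0<u\le1 .$$

*Let $q\in(0,2]$. Then*

*a) if $q<q_*$, then for every $\gamma>0$, with high probability, $K_\lambda$ is positive definite for all $\lambda\ge N^\gamma$;*

*b) if $q>q_*$, there are $\gamma>0$ and a sequence of sample sizes $N\to\infty$ along which, with high probability, $K_\lambda$ is indefinite for all $\lambda\in(0,N^\gamma]$;*

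*c) if $\liminf_{r\to0}\varepsilon_q(r)/r^q>0$ and $\lambda_N=o\big((N/\log N)^{q/m}\big)$, then with high probability, along all sample sizes, $K_\lambda$ is indefinite for all $\lambda\in(0,\lambda_N]$.*

*Proof.* a) Choose $p>q$ such that $\varepsilon_p(r)=O(r^A)$ for every $A$. Let $\delta=N^{-3/m'}$. The points are at mutual distances at least $\delta$ with probability at least $1-c_2/N$.

It suffices to treat small $\gamma$, so we may assume that $r:=N^{-\gamma/(2q)}\ge\delta$. Then $M=Nr/\delta$ is bounded by a power of $N$, while $\varepsilon_p(r)$ decays faster than every power of $N$. Also $\lambda r^q\ge N^{\gamma/2}$ for $\lambda\ge N^\gamma$. Both hypotheses of Theorem 1 hold for large $N$.

For b) and c), we first check that the sample is dense. By the lower mass bound, a maximal $\delta/2$-separated subset of $X$ has $O(\delta^{-m})$ points. The sample misses the ball of radius $\delta/2$ about any one of them with probability at most $\exp(-c_1N(\delta/2)^m)$. Hence, for a large constant $C_0$, with high probability every point of $X$ is within

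$$\delta_N=C_0(\log N/N)^{1/m}$$

of the sample. On this event, $K_\lambda$ is indefinite for every $\lambda$ that violates (8).

b) Fix $p\in(q_*,q)$. There are $A>0$ and $r_k\to0$ with $\varepsilon_p(r_k)/r_k^p\ge r_k^A$. Let $N_k=\lceil r_k^{-b}\rceil$, with $b\ge1$ so large that $(\delta_{N_k}/r_k)^{p/2}=o(r_k^A)$. Set $\gamma=q/(2b)$, and choose $J$ with $q(J-1)/2>A$.

For $\lambda\le N_k^\gamma$ we have $\lambda r_k^q\le2r_k^{q/2}$. The right-hand side of (8) at $r=r_k$ is thus $o(r_k^A)$, uniformly in these $\lambda$. So (8) fails for large $k$.

c) Choose $r_N\to0$ with $\delta_N/r_N\to0$ and $\lambda_Nr_N^q\to0$, and take $p=q$ and $J=2$ in (8). The right-hand side tends to zero uniformly in $\lambda\le\lambda_N$. The left-hand side stays bounded away from zero. ∎

Table 1 applies these results to the following spaces. In each case, $P$ has a density bounded above and below with respect to volume, and $n$ denotes the dimension.

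- A *metric graph* is a finite connected network whose edges are intervals, with the shortest path distance. Sample points may lie anywhere on the edges.
- *Tree space* is the space of phylogenetic trees of Billera, Holmes and Vogtmann [2].
- The space of *unlabelled graphs* on $v$ nodes is the Euclidean space $\mathbb R^{v(v-1)/2}$ of edge weights modulo permutations of the nodes.
- The space of *point clouds* of size $v$ is $(\mathbb R^3)^v$ modulo permutations of the points. Up to a constant factor, its metric is the quadratic Wasserstein distance.

The last three spaces are cones, and we take their closed unit balls about the apex.

| Space | $q_*$ | $q<q_*$: positive definite for all | $q>q_*$: indefinite for all |
|---|---|---|---|
| Closed Riemannian manifold | $2$ | $\lambda\ge(\log N)^3$ | no such $q$ |
| Metric graph, maximum degree $k\ge3$ | $1+\frac2\pi\arcsin\frac1{k-1}$ | $\lambda\ge(\log N)^3$ | $\lambda=o\big((N/\log N)^q\big)$ |
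| Tree space, $n\ge3$ | $0$ | no such $q$ | $\lambda=o\big((N/\log N)^{q/n}\big)$ |
| Unlabelled graphs, $v\ge5$ | $0$ | no such $q$ | $\lambda=o\big((N/\log N)^{q/n}\big)$ |
| Point clouds, $v\ge2$ | $0$ | no such $q$ | $\lambda=o\big((N/\log N)^{q/n}\big)$ |

**Table 1.** Critical exponents, and the behaviour of $K_\lambda$ with high probability. The last two columns follow from Appendix A, combined with Corollary 1 and Theorem 2 c) respectively.

The two regimes differ greatly in practice. Below $q_*$, the range may be an inverse power of $\log N$, so each point interacts with $N/\operatorname{polylog}N$ others. Above $q_*$, positive definiteness forces the range down to the spacing of the sample, up to a logarithmic factor.

**Remark 3.** Theorem 2 does not decide the case $q=q_*$ in general. This case includes the Gaussian kernel on a curved manifold. When $\varepsilon_q(r)=0$, as for $q=q_*$ on flat tori and metric graphs, Lemma 2 still applies with $\rho=d^{q/2}$. For distinct points and $\eta\in(0,1]$, it gives $K_\lambda+\eta I\succeq0$ as soon as $\lambda r^q\ge144\log^3(4N^2/\eta)$.

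## 4 Conclusion

Away from one critical exponent, a local inequality decides whether geodesic exponential kernel matrices on random samples are positive definite at subpolynomial bandwidths. When the inequality holds exactly on small sets, global obstructions such as cycles and cut loci cost only a polylogarithmic value of $\lambda$, in any dimension. Singularities lower the critical exponent, and on tree spaces of dimension at least three they rule out every exponent.

Two questions are not answered here. One is the behaviour at $q=q_*$ on general metric spaces. The other is the optimal power of the logarithm in Theorem 1, which for $1<q<p$ lies between $1$ and $1+2q/p$.

## Appendix A. Explicit critical exponents

This appendix derives the values in Table 1. For $0<p<2$, the identity $\|u\|^p=c_{n,p}\int_{\mathbb R^n}(1-\cos\langle\xi,u\rangle)\|\xi\|^{-n-p}\,d\xi$ holds with $c_{n,p}>0$. Hence every compactly supported signed measure $\sigma$ on $\mathbb R^n$ of total mass zero satisfies

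$$\iint\|x-y\|^p\,d\sigma(x)\,d\sigma(y)=-c_{n,p}\int|\hat\sigma(\xi)|^2\,\|\xi\|^{-n-p}\,d\xi .\tag{9}$$

### A.1 Riemannian manifolds

The proof below freezes coefficients, in the spirit of the analysis of $e^{-\lambda d}$ in [11].

**Proposition 2.** *Let $0<p<2$. Every point of a smooth connected Riemannian manifold without boundary has a neighbourhood of $p$-negative type. If the manifold is compact or homogeneous, then $\varepsilon_p(r)=0$ for some $r>0$, and hence $q_*=2$.*

*Proof.* Use normal coordinates centred at the point. Near $(0,0)$, the function $d^2$ is smooth and vanishes to second order on the diagonal. Taylor's formula gives $d(x,y)^2=\langle H(x,y)(x-y),x-y\rangle$, with $H$ smooth and $H(0,0)=I$. For $\|x\|,\|y\|\le1$, $u=x-y$ and small $r$,

$$r^{-p}d(rx,ry)^p=\|u\|^p+\|u\|^p\,h_r\big(x,y,u/\|u\|\big),\tag{10}$$

where $h_r(x,y,\omega)=\langle H(rx,ry)\omega,\omega\rangle^{p/2}-1$. As $r\to0$, $h_r$ tends to zero with all its derivatives, uniformly for bounded $x,y$ and unit vectors $\omega$.

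Multiply $h_r$ by a fixed smooth cutoff in $(x,y)$ that equals one for $\|x\|,\|y\|\le1$ and is supported in $(-\pi,\pi)^{2n}$. Expand the product as $\sum_{k,l\in\mathbb Z^n}e^{\mathrm i(\langle k,x\rangle-\langle l,y\rangle)}h_{kl}(\omega)$. With $J=n+2$, integration by parts gives

$$\eta_r:=\sum_{k,l}(1+\|k\|)^J(1+\|l\|)^J\,\|h_{kl}\|_{C^J}\longrightarrow0\qquad(r\to0).$$

Let $f_{kl}(u)=\chi(u)\|u\|^ph_{kl}(u/\|u\|)$, where $\chi$ is a smooth compactly supported function equal to one for $\|u\|\le2$. Split $f_{kl}$ smoothly into dyadic shells $\|u\|\asymp2^{-j}$. The Fourier transform of the $j$-th piece is bounded by $C\|h_{kl}\|_{C^J}2^{-j(n+p)}(1+2^{-j}\|\xi\|)^{-J}$. Since $J>n+p$, summing gives

$$|\hat f_{kl}(\xi)|\le C\|h_{kl}\|_{C^J}(1+\|\xi\|)^{-n-p}.$$

Take zero-sum weights $a_j$ at points $y_j$ of the unit ball, and let $F(\xi)=\sum_ja_je^{\mathrm i\langle\xi,y_j\rangle}$. The quadratic form of the last term in (10) equals

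$$(2\pi)^{-n}\sum_{k,l}\int\hat f_{kl}(\xi)\,F(\xi+k)\,\overline{F(\xi+l)}\,d\xi .$$

Apply the Cauchy–Schwarz inequality and the bound $1+\|\xi+k\|\le(1+\|\xi\|)(1+\|k\|)$. The absolute value of this form is then at most $C\eta_r\int|F(\xi)|^2(1+\|\xi\|)^{-n-p}d\xi$. By (9), the quadratic form of (10) is nonpositive once $C\eta_r\le c_{n,p}$.

The last assertion follows from the Lebesgue number lemma in the compact case, and by applying an isometry in the homogeneous case. ∎

Corollary 1 therefore applies, for every $q<2$, to spheres, Grassmannians, Stiefel manifolds and positive definite matrices with the affine-invariant metric.

### A.2 Metric graphs

The *star* $\mathcal S_k$ consists of $k$ half-lines glued at their origins. Negative type exponents of trees with finitely many points are studied in [7]. Here all points of the rays take part.

**Proposition 3.** *Let $k\ge3$ and $p_k=1+\frac2\pi\arcsin\frac1{k-1}$. The star $\mathcal S_k$ has $p$-negative type if and only if $p\le p_k$. On a metric graph of maximum degree $k$, for all small $r$, we have $\varepsilon_p(r)=0$ if $p\le p_k$, and $\varepsilon_p(r)\ge c_pr^p$ with $c_p>0$ if $p>p_k$.*

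*Proof.* Negative type passes to smaller exponents and $1<p_k<2$, so it suffices to treat $1<p<2$. Write $|x|$ for the distance to the centre. On zero-sum weights, $-d^p$ has the same quadratic form as $|x|^p+|y|^p-d(x,y)^p$. This kernel equals

$$p(p-1)\int_0^{|x|}\!\!\int_0^{|y|}|u-v|^{p-2}\,dv\,du\qquad\text{or}\qquad-p(p-1)\int_0^{|x|}\!\!\int_0^{|y|}(u+v)^{p-2}\,dv\,du,$$

according as $x$ and $y$ lie on the same ray or on different rays.

Let $F_j(u)$ be the total weight on ray $j$ beyond distance $u$. Set $G_j(w)=e^{pw/2}F_j(e^w)$ and $\beta=1-p/2\in(0,\frac12)$. In logarithmic coordinates, the quadratic form of $-d^p$ is $p(p-1)$ times

$$\sum_j\langle G_j,U*G_j\rangle-\sum_{i\ne j}\langle G_i,V*G_j\rangle,\qquad U(w)=\big|2\sinh\tfrac w2\big|^{-2\beta},\quad V(w)=\big(2\cosh\tfrac w2\big)^{-2\beta}.\tag{11}$$

Here $G_j\in L^2(\mathbb R)$ and $U,V\in L^1(\mathbb R)$. The Fourier transforms of $U$ and $V$ are beta integrals:

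$$\hat V(\tau)=\frac{|\Gamma(\beta+\mathrm i\tau)|^2}{\Gamma(2\beta)}>0,\qquad\hat U(\tau)=2\operatorname{Re}\frac{\Gamma(\beta+\mathrm i\tau)\Gamma(1-2\beta)}{\Gamma(1-\beta+\mathrm i\tau)}=\frac{\cosh\pi\tau}{\cos\pi\beta}\,\hat V(\tau).$$

The last equality uses the reflection formula at $\beta-\mathrm i\tau$ and at $2\beta$. By Plancherel's theorem, (11) equals

$$\frac1{2\pi}\int\hat V(\tau)\Big[\Big(1+\frac{\cosh\pi\tau}{\cos\pi\beta}\Big)\sum_j|\hat G_j(\tau)|^2-\Big|\sum_j\hat G_j(\tau)\Big|^2\Big]d\tau .$$

This is nonnegative if $1+1/\cos\pi\beta\ge k$. Since $\cos\pi\beta=\sin\frac{\pi(p-1)}2$, that condition is $p\le p_k$.

Suppose now that $p>p_k$. Take $G_j(w)=\varphi(w/W)$ for all $j$, with $\varphi\ne0$ smooth and compactly supported. As $W\to\infty$, (11) divided by $W$ tends to

$$k\,\hat V(0)\Big(1+\frac1{\cos\pi\beta}-k\Big)\|\varphi\|_2^2<0 .$$

Fix a large $W$, and approximate the corresponding $F_j$ uniformly by step functions supported in a fixed compact subset of $(0,\infty)$. The form remains negative. These step functions come from finitely many weights of sum zero, so (1) fails.

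In a metric graph of maximum degree $k$, every set of small diameter embeds isometrically in $\mathcal S_k$. Conversely, every sufficiently small dilate of a finite subset of $\mathcal S_k$ embeds near a vertex of degree $k$. This proves the claims on $\varepsilon_p$. ∎

### A.3 Tree spaces and orbit spaces

**Proposition 4.** *Neither the product $\mathcal S_3\times\mathbb R^2$, with the $\ell_2$ product metric, nor the quotient $\mathbb R^3/\{\pm1\}$ has $p$-negative type for any $p>0$. Consequently, on the last three spaces of Table 1, $\liminf_{r\to0}\varepsilon_p(r)/r^p>0$ for every $p\in(0,2]$.*

*Proof.* We may assume that $p<2$. Let $D\subset\mathbb R^3$ be the closed ball of radius $1/2$ about $(0,1,0)$. Each of the two spaces contains an isometric copy of $D$ and a point $y$ such that

$$d(x,y)^2=(1\pm|x_1|)^2+x_2^2+x_3^2,\qquad x\in D.$$

In $\mathcal S_3\times\mathbb R^2$, identify two rays with the $x_1$-axis and place $y$ on the third ray at distance one, which gives the plus sign. In $\mathbb R^3/\{\pm1\}$, let $y$ be the class of $(1,0,0)$, which gives the minus sign.

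Suppose that $D\cup\{y\}$ has $p$-negative type. By approximation with finitely supported measures, $\mathcal E(\sigma,\tau)=-\iint d^p\,d\sigma\,d\tau$ is then a positive semidefinite form on signed measures of total mass zero.

Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$. Choose a nonzero smooth $\psi\ge0$ on $\mathbb R^2$, supported within distance $1/4$ of $(1,0)$. For small $s>0$, define the zero-mass measures

$$\sigma_s=\partial_1^2\big[\varphi(x_1/s)\,\psi(x_2,x_3)\big]\,dx,\qquad\tau=\delta_y-\delta_z,\qquad z=(0,\tfrac32,0).$$

By (9) and the inequality $\|\xi\|\ge|\xi_1|$,

$$\mathcal E(\sigma_s,\sigma_s)\le Cs^2\int|\xi_1|^{1-p}\,|\hat\varphi(s\xi_1)|^2\,d\xi_1=C's^p\longrightarrow0\qquad(s\to0).$$

Near the support of $\sigma_s$, the function $d(x,y)^p-\|x-z\|^p$ is continuous, and smooth up to the plane $x_1=0$ from each side. Its derivative in $x_1$ jumps across that plane by $\pm2p(1+x_2^2+x_3^2)^{p/2-1}$. Two integrations by parts give

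$$|\mathcal E(\sigma_s,\tau)|\longrightarrow2p\int\psi(x_2,x_3)\,(1+x_2^2+x_3^2)^{p/2-1}\,dx_2\,dx_3>0 .$$

This contradicts the Cauchy–Schwarz inequality $\mathcal E(\sigma_s,\tau)^2\le\mathcal E(\sigma_s,\sigma_s)\,\mathcal E(\tau,\tau)$.

Both model spaces are cones. A finite configuration violating (1) can therefore be scaled into any neighbourhood of the apex. Every space containing such a neighbourhood isometrically has $\varepsilon_p(r)\ge c_pr^p$ for small $r$. It remains to find the models inside the three spaces.

- In tree space of dimension $n$, each orthant of codimension one borders exactly three orthants of dimension $n$ [2]. Near an interior point of it, the space is isometric to $\mathcal S_3\times\mathbb R^{n-1}$, and $n-1\ge2$.
- Take a weighted graph in which nodes $1$ and $2$ have equal weights to each other node, and the weights are otherwise distinct. Its only nontrivial automorphism swaps these two nodes, and acts as $-1$ on a subspace of dimension $v-2\ge3$. Near this graph, the quotient is a Euclidean space times $\mathbb R^{v-2}/\{\pm1\}$.
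- Near a point cloud with exactly one coincident pair of points, the quotient is a Euclidean space times $\mathbb R^3/\{\pm1\}$. ∎
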